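\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algpseudocode,hyperref,cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{keywords}{{\bf Key words: }}{}
\newcommand{\E}{\mathbb E}
\newcommand{\bK}{\mathbf K}
\newcommand{\bN}{\mathbf N}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title{Round Complexity of Learning for Infinite-Horizon Stochastic Linear Quadratic Problems with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many rounds of data collection are needed to learn the optimal gain of one regime in a stochastic linear quadratic problem, if the number of trajectories may not grow with the number $\bK$ of regimes. The learner observes the regime and can restart the system anywhere, but fixes the starting points of each round in advance. We consider positive definite weights and state dimension at least two. A known, sufficiently large number $\Lambda$ bounds the dimensions, coefficients, jump rates, weights, inverse weights and Riccati solution. For accuracy $\varepsilon\le1/25$, the worst-case number of rounds is $\log_2\ln(1/\varepsilon)+\Theta(\log\Lambda)$. The upper bound needs no initial stabilizer. The lower bound holds for every algorithm, even if only the generator is unknown. In this sense the quadratic convergence of policy iteration cannot be improved. Below the threshold, $\Omega(\bK^{1/4})$ trajectories are necessary. With a small fraction of the required rounds the exponent approaches one, while $O(\bK\log\bK)$ trajectories suffice in a single round.
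\end{abstract}

\begin{keywords}
LQ problems with regime switching, On-policy and off-policy learning, Coupled Riccati equations, Round complexity, Lower bounds.
\end{keywords}

\section{Introduction}
A regime switching model describes a system whose coefficients follow a Markov chain. The number $\bK$ of regimes is easily enormous, since a regime may record the status of many components or the values of several market factors. At any moment, however, the controller needs the gain of only one regime. In the linear quadratic (LQ) problem this gain is tied to all the others by coupled generalized algebraic Riccati equations (CGAREs) \cite{LZA}.

Much work has aimed at loosening this coupling. For a known model, Gajic and Borno \cite{GB} gave a decoupled variant of Kleinman's iteration \cite{Kl}. For an unknown discrete-time model, Sattar et al.\ \cite{Sa} identify every regime together with the transition matrix. Zhang, Li, Li and Xu \cite{ZLLX} proposed Q-learning algorithms that separate the unknown matrices by evaluating costs over the whole time axis. Their on-policy algorithm collects new trajectories at each iteration, whereas their off-policy algorithm collects data once. They state that, with exact expectations and rank conditions, both reproduce the same Lyapunov iteration. Both algorithms start trajectories from every regime. This leaves two questions. Can the decoupling be complete, so that one gain is learned from an amount of data independent of $\bK$? If so, is collecting data once still as good as collecting them repeatedly?

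Planning at a cost independent of the number of states goes back to Kearns, Mansour and Ng \cite{KMN}. Related nested sampling methods exist for optimal stopping \cite{GC}, smooth Bellman equations \cite{Gr} and multistage optimization \cite{LZ,ZJ,SHK}. They give upper bounds on the nesting that is needed. Hoover and Keisler \cite{HK} showed that successive levels of nested conditional expectations carry strictly more information about a process. Lower bounds on adaptivity are known for bandits \cite{PRCS} and for reinforcement learning with linear function approximation \cite{Za,JPR}. In the latter works the difficulty grows with the feature dimension. To our knowledge, the number of rounds needed for an LQ problem has not been determined.

We answer the first question affirmatively and the second negatively. The results are worst-case statements over problems of a known, sufficiently large size $\Lambda$ (Assumption \ref{ass}), with state dimension at least two and accuracy $\varepsilon\le1/25$.
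\begin{enumerate}[label=(\arabic*)]
\item With at most $\log_2\ln(1/\varepsilon)+\frac15\log_2\Lambda-5$ rounds, every algorithm needs $\Omega(\bK^{1/4})$ trajectories. With a small fraction of that many rounds, it needs almost linearly many. This already happens with two states, one input, a known stabilizer and no Brownian noise.
\item With $\log_2\ln(1/\varepsilon)+O(\log\Lambda)$ rounds, a number of trajectories independent of $\bK$ suffices, without an initial stabilizer or a rank condition. This number is polynomial in $1/\varepsilon$ for fixed $\Lambda$. We do not claim that it is polynomial in $\Lambda$.
\item The coefficient of $\log_2\ln(1/\varepsilon)$ is one in both bounds. Doubling the number of correct digits in each round is therefore optimal among all methods whose data do not grow with $\bK$.
\end{enumerate}

The lower bound makes the CGAREs evaluate a hidden parity through arithmetic and harmonic means. Evaluating formulas by series and parallel combinations is a known idea \cite{JK}, and so is the use of sparse random parity constraints in query lower bounds \cite{BOT}. The upper bound uses a homotopy to avoid an initial stabilizer, as do \cite{PUS,Ha} with other homotopies. It also uses the fact that a Newton step doubles the number of correct terms of a power series \cite{KT}. Its last stage, which squares the error by a sampled linearization, is close in spirit to \cite{Gr}.

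Section \ref{s2} formulates the learning problem. Section \ref{s3} states and proves the main theorem. Section \ref{s4} illustrates the hard instances numerically, and Section \ref{s5} concludes.

\section{Notation and Formulation}\label{s2}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent time-homogeneous Markov chain on $\mathcal M=\{1,\dots,\bK\}$ with generator $\Pi=(\pi_{kl})$. For a family of matrices $Y=(Y_k)_{k\in\mathcal M}$, put $\|Y\|=\max_k\|Y_k\|$ and $(\Pi Y)_k=\sum_l\pi_{kl}Y_l$. Products and inequalities of families are taken regime by regime.

The state $X\in\mathbb R^n$ and the control $u\in\mathbb R^r$ satisfy
\begin{equation}\label{sys}
dX=(A_{\alpha_s}X+B_{\alpha_s}u)\,ds+(C_{\alpha_s}X+D_{\alpha_s}u)\,dW,\qquad X(0)=x,\quad\alpha_0=k.
\end{equation}

\noindent{\bf Problem (LQ-RS).} Among adapted square-integrable controls with $\E|X(s)|^2\to0$, minimize
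\[
\E\int_0^\infty\begin{bmatrix}X\\u\end{bmatrix}^\top M_{\alpha_s}\begin{bmatrix}X\\u\end{bmatrix}ds,\qquad M_k=\begin{bmatrix}N_k&S_k^\top\\S_k&R_k\end{bmatrix}>0.
\]

A gain family $L$ is a \emph{stabilizer} if $u=L_{\alpha_s}X$ gives $\E|X(s)|^2\to0$ from every initial pair. Define
\begin{align*}
\cA^LY&=(A+BL)^\top Y+Y(A+BL)+(C+DL)^\top Y(C+DL),\\
H^L&=N+S^\top L+L^\top S+L^\top RL,\\
\Gamma(Y)&=-(R+D^\top YD)^{-1}(B^\top Y+D^\top YC+S).
\end{align*}
The following facts are taken from \cite{LZA} and \cite[Sections 2 and 3.1 of the first version]{ZLLX}.

\begin{lemma}\label{known}
If $(\cA^L+\Pi)Y<0$ for some $Y>0$, then $L$ is a stabilizer. For a stabilizer, the equation $(\cA^L+\Pi)V+H^L=0$ has a unique solution $V^L>0$, and $x^\top V^L_kx$ is the cost of $L$. A stabilizer exists if and only if the CGAREs
\begin{equation}\label{care}
(\cA^K+\Pi)P+H^K=0,\qquad K=\Gamma(P),
\end{equation}
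have a solution $P>0$. In that case the optimal cost is $x^\top P_kx$ and $K$ is the optimal gain family.
\end{lemma}

Completing the square in \eqref{care} gives, for every $L$,
\begin{equation}\label{square}
(\cA^L+\Pi)P+H^L=(L-K)^\top(R+D^\top PD)(L-K).
\end{equation}
By It\^o's formula, $x^\top(e^{s(\cA^L+\Pi)}Y)_kx=\E[X(s)^\top Y_{\alpha_s}X(s)]$ under the feedback $L$. This semigroup therefore preserves order. If $L$ is a stabilizer and $H^L\ge\gamma V^L$, then
\begin{equation}\label{tail}
0\le V^L-\int_0^Te^{s(\cA^L+\Pi)}H^L\,ds=e^{T(\cA^L+\Pi)}V^L\le e^{-\gamma T}V^L.
\end{equation}

\begin{assumption}\label{ass}
System \eqref{sys} has a stabilizer. The numbers $n$, $r$, $\|A\|$, $\|B\|$, $\|C\|$, $\|D\|$, $\|M\|$, $\|M^{-1}\|$, $\|P\|$ and $\max_k|\pi_{kk}|$ are at most $\Lambda$, where $\Lambda\ge2$.
\end{assumption}

We then say that the problem has \emph{size} $\Lambda$. Every stabilizable problem has some size, and $\bK$ is not restricted. Note that $\|K\|\le\Lambda^5$. Below, $c$ denotes an absolute constant that may change from line to line, and $f\lesssim g$ means $f\le\Lambda^cg$.

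\begin{definition}
A \emph{run} starts \eqref{sys} from a chosen pair $(x,k)$ with fresh noise, applies a chosen nonanticipative control for a chosen finite or infinite duration, and returns the paths of $X$ and $\alpha$. A \emph{$j$-round algorithm} requests $j$ successive lists of runs. Each list may depend on the earlier rounds and on private randomness. Its \emph{budget} is a deterministic bound on the total number of runs.
\end{definition}

The algorithm knows $n,r,\Lambda,\bK$ and the weights $M$. It may start a run in any regime, whether or not it has seen that regime before. In this terminology the off-policy algorithm of \cite{ZLLX} uses one round, and the on-policy algorithm uses one round per iteration.

\medskip
\noindent{\bf Problem (L).} Given $k\in\mathcal M$ and $\varepsilon>0$, return $\widehat K$ such that $\|\widehat K-K_k\|\le\varepsilon$ with probability at least $2/3$.
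\medskip

Fix $n,r,\Lambda,\varepsilon$. Let $\bN_j(\bK)$ be the least budget of a $j$-round algorithm that solves Problem (L) for every problem of size $\Lambda$ with $\bK$ regimes and every $k$.

\section{Round complexity of Problem (L)}\label{s3}

\begin{theorem}\label{main}
There are absolute constants $\Lambda_0,c_0$ with the following property. Let $\Lambda\ge\Lambda_0$, $2\le n\le\Lambda$, $1\le r\le\Lambda$ and $0<\varepsilon\le1/25$. Put
\[
j_-=\log_2\ln\frac1\varepsilon+\frac15\log_2\Lambda-5,\qquad j_+=\log_2\ln\frac1\varepsilon+c_0\log_2\Lambda .
\]
\begin{enumerate}[label=\rm(\arabic*)]
\item $\bN_1(\bK)=O(\bK\log\bK)$.
\item If $j\ge j_+$, then $\bN_j(\bK)\le G(\Lambda)\,\varepsilon^{-\Lambda^{c_0}}$ for all $\bK$, where $G(\Lambda)$ depends only on $\Lambda$.
\item If $1\le j\le j_-$, then $\bN_j(\bK)=\Omega(\bK^{1/4})$.
\item If $q\ge8$ is a power of two and $1\le j\le j_-/(2q\log_2q)$, then $\bN_j(\bK)=\Omega(\bK^{1-4/q})$.
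\end{enumerate}
Here $O$ and $\Omega$ refer to $\bK\to\infty$ with the other parameters fixed. In {\rm(1)} and {\rm(2)} the runs use constant controls, and their total duration obeys the same bounds. Parts {\rm(3)} and {\rm(4)} remain true if the algorithm is given $A,B,C,D$ and a stabilizer.
\end{theorem}

\subsection{Local Estimates and Learning in One Round}
Let $\theta_k$ be the vector that lists $A_k$, $B_k$, $M_k$ and the coefficients of the quadratic map
\[
(x,u)\mapsto(C_kx+D_ku)(C_kx+D_ku)^\top .
\]
It lies in the compact set $\Theta$ of values allowed by the coefficient and weight bounds of Assumption \ref{ass}. The $k$th components of $\cA^L$, $H^L$ and $\Gamma(Y)$ are functions of $\theta_k$, $L_k$ and $Y_k$. These functions have Lipschitz constants $\lesssim1$ for $\theta_k\in\Theta$, $\|L_k\|\le\Lambda^5$ and $0\le Y_k\le2\Lambda I$.

\begin{lemma}\label{local}
For $0<\eta<1$, one round of $(\Lambda/\eta)^c$ runs from regime $k$, each of duration at most one, gives $\widehat\theta\in\Theta$ with $\E|\widehat\theta-\theta_k|^2\le\eta^2$.
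\end{lemma}
\begin{proof}
Hold $u$ constant, with $|(x,u)|\le2$, and let $s\le\Lambda^{-2}$. It\^o's formula and Gronwall's inequality give $\E|X(s)|^4\lesssim1$ and $\E|X(s)-x|^2\lesssim s$. The chain jumps before time $s$ with probability at most $\Lambda s$. By It\^o's formula and the Cauchy--Schwarz inequality, the means of
\[
(X(s)-x)/s\qquad\text{and}\qquad(X(s)-x)(X(s)-x)^\top/s
\]
are within $\Lambda^c\sqrt s$ of $A_kx+B_ku$ and $(C_kx+D_ku)(C_kx+D_ku)^\top$. Their variances are $\lesssim s^{-2}$. Take $s=(\eta/\Lambda)^c$, let $(x,u)$ range over the coordinate vectors and their pairwise sums, and average independent runs. Finally, pass to a nearest point of $\Theta$, which at most doubles the error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Fix a small $\eta$ and put $h=\eta$. Start $O(\log\bK)$ runs of duration $h$ from every regime. Let $\widehat\Pi$ be the empirical transition matrix minus the identity, divided by $h$. It is a generator, and $\|\E\widehat\Pi P-\Pi P\|\lesssim\eta$. Also repeat Lemma \ref{local} $O(\log\bK)$ times in every regime, take coordinatewise medians, and pass to a nearest point of $\Theta$. By Hoeffding's inequality and a union bound, with probability at least $2/3$,
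\[
\|\widehat\Pi P-\Pi P\|\lesssim\eta\qquad\text{and}\qquad\max_k|\widehat\theta_k-\theta_k|\lesssim\eta .
\]
On this event $P$ solves the CGAREs of the system $(\widehat\theta,\widehat\Pi)$ exactly, once $N$ is changed by a family of norm $\lesssim\eta$. So that system has a stabilizer, by Lemma \ref{known}. The change multiplies every cost by a factor in $[1-\Lambda^c\eta,1+\Lambda^c\eta]$. Hence the solution $\widehat P$ for the unchanged estimated weights satisfies $\|\widehat P-P\|\lesssim\eta$. Its gains are within $\varepsilon$ of $K$ if $\eta$ is small enough.
\end{proof}

\subsection{Learning with a Budget Independent of $\bK$}
We first record the quadratic convergence of the Lyapunov iteration, with constants free of $\bK$.

\begin{lemma}\label{newton}
If $\|L-K\|\le\delta\le\Lambda^{-c}$, then $L$ is a stabilizer, $\|V^L-P\|\lesssim\delta^2$ and $\|\Gamma(V^L)-K\|\lesssim\delta^2$.
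\end{lemma}
\begin{proof}
Since $H^L\ge\Lambda^{-1}I$, the right side of \eqref{square} is at most $\vartheta H^L$ with $\vartheta=\Lambda^c\delta^2\le1/2$. Thus $(\cA^L+\Pi)P\le-(1-\vartheta)H^L$. It follows that $L$ is a stabilizer and $P\le V^L\le P/(1-\vartheta)$. The Lipschitz bound for $\Gamma$ gives the last claim.
\end{proof}

The next definition is a sampling version of the rank of Hoover and Keisler \cite{HK}.

\begin{definition}
Fix $n,r,\Lambda$. A \emph{feature} $f$ assigns a vector $f_k$ to every problem of size $\Lambda$ and every regime $k$, with all values in one bounded subset of a Euclidean space. It has \emph{rank at most $j$} if, for every $\eta>0$, some $j$-round algorithm estimates $f_k$ within $\eta$ with probability at least $1-\eta$, for every problem and every prescribed $k$. The runs must use constant controls, and their number and durations must be bounded in terms of $f$ and $\eta$ alone.
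\end{definition}

By Lemma \ref{local}, $\theta$ has rank at most one.

\begin{lemma}\label{rank}
{\rm(a)} A continuous function of finitely many features of rank at most $j$, defined on the closure of their joint range, has rank at most $j$. So does a uniform limit of features of rank at most $j$.

{\rm(b)} Suppose that each problem is assigned a system driven by the same chain $\alpha$, a cost, and a stabilizer $L$. Suppose that $\cA^L$ and $H^L$ are features of rank at most $j$, that $V^L$ is uniformly bounded, and that $H^L$ is uniformly positive definite. Then $V^L$ has rank at most $j+1$.
\end{lemma}
\begin{proof}
For (a), run the algorithms in parallel and use uniform continuity. The claim about limits follows from the definition.

For (b), the norms of $\cA^L$ and $\Pi$, as operators on families, are bounded independently of $\bK$. By \eqref{tail} and the Lie product formula, $V^L_k$ is a uniform limit of finite sums
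\[
h\sum_{i<T}\big((e^{h\cA^L}e^{h\Pi})^iH^L\big)_k
=\E\Big[h\sum_{i<T}e^{h\cA^L_{\alpha_0}}\cdots e^{h\cA^L_{\alpha_{(i-1)h}}}H^L_{\alpha_{ih}}\,\Big|\,\alpha_0=k\Big].
\]
Fix $h$ and $T$. In the first round, sample independent regime paths from $k$. In the next $j$ rounds, estimate $(\cA^L,H^L)$ in parallel at all the regimes seen at the grid times. The expression in brackets is a bounded, uniformly continuous function of these finitely many values. Chebyshev's inequality and a union bound show that its expectation has rank at most $j+1$. Now apply (a).
\end{proof}

Thus one Lyapunov iteration costs one round. The next lemma reaches the region of quadratic convergence in $O(\log\Lambda)$ rounds.

\begin{lemma}\label{start}
For each fixed $a\ge1$ there is a feature $\widetilde P$ of rank $O(\log\Lambda)$ with $\|\widetilde P-P\|\le\Lambda^{-a}$. The implied constant depends only on $a$.
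\end{lemma}
\begin{proof}
In this proof $c$ may depend on $a$. Add a fictitious input $v\in\mathbb R^n$ to the drift of \eqref{sys}. The enlarged system is used only in calculations, and no run of it is required.

\emph{Step 1: two costs.} Let $\mu=2\Lambda^{a+4}$ and $M^1=\operatorname{diag}(M,\mu I)$, and let $P^1$ be the corresponding Riccati solution. Taking $v=0$ gives $P^1\le P$. We also have $2x^\top P_kv\ge-\mu|v|^2-\Lambda^2|x|^2/\mu$. Together with \eqref{care}, this shows that the drift of $X^\top P_{\alpha_s}X$ is at least $-(1+\Lambda^3/\mu)$ times the running cost for $M^1$. Hence $P\le(1+\Lambda^3/\mu)P^1$, and
\begin{equation}\label{penalty}
\|P-P^1\|\le\Lambda^{-a}/2 .
\end{equation}
Put $\varrho=4\Lambda^2$ and $\kappa=2\varrho^2\mu$. Let $M^0_k$ be $\kappa$ times the matrix of the form
\[
\varrho|u|^2+|v+\varrho x|^2-2x^\top(A_kx+B_ku+v)-|C_kx+D_ku|^2 .
\]
This form is at least $|v+(\varrho-1)x|^2+|x|^2+|u|^2\ge|(x,u,v)|^2/(2\varrho^2)$. So $\gamma M^0\le M^1\le M^0$ with $\gamma=\Lambda^{-c}$. The rows of $\Pi$ sum to zero. Therefore the Riccati solution for $M^0$ is $\kappa I$ in every regime, and the optimal gain $K^0$ is given by $u=0$, $v=-\varrho x$.

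\emph{Step 2: a power series.} For $0\le\tau\le1$, let $P^\tau$ and $K^\tau$ correspond to $M^\tau=(1-\tau)M^0+\tau M^1$. These problems all have size $\Lambda^c$, since $P^\tau\le\kappa I$. Fix $(x,k)$. The adapted square-integrable triples $z=(X,u,v)$ that solve the enlarged system from $(x,k)$ form a closed affine subspace of $L^2$. Give $L^2$ the inner product defined by the cost $M^0$. The cost for $M^\tau$ is $\langle z,(I-\tau\mathcal T)z\rangle$, where $\mathcal T$ is self-adjoint and $0\le\mathcal T\le(1-\gamma)I$.

Let $z_0$ be the point of least norm in the affine subspace, so that $\|z_0\|^2=\kappa|x|^2$. Let $\mathcal P$ be the orthogonal projection onto the parallel linear subspace, and put $g=\mathcal P\mathcal Tz_0$. Minimization gives
\[
x^\top P^\tau_kx=\|z_0\|^2-\tau\langle z_0,\mathcal Tz_0\rangle-\tau^2\big\langle g,(I-\tau\mathcal P\mathcal T\mathcal P)^{-1}g\big\rangle .
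\]
By the Neumann series and polarization,
\begin{equation}\label{series}
P^\tau=\sum_{l\ge0}\tau^lP^{[l]},\qquad\|P^{[l]}\|\le\kappa(1-\gamma)^l .
\end{equation}

\emph{Step 3: the rank of the coefficients.} For the cost $M^\tau$, put $L_0=K^0$, $V_i^\tau=V^{L_{i-1}}$ and $L_i=\Gamma(V^\tau_i)$. By \eqref{series}, $\|K^\tau-K^0\|=O(\tau)$. For small $\tau$, Lemma \ref{newton} shows that the iteration is well defined and that $\|V_i^\tau-P^\tau\|=O(\tau^{2^i})$. These bounds are uniform over all problems of size $\Lambda$. By Lemma \ref{rank} and induction, $V^\tau_i$ has rank at most $i+1$. For $l<2^i$,
\[
\frac1{l!\,\tau^l}\sum_{t=0}^l(-1)^{l-t}\binom ltV_i^{t\tau}\longrightarrow P^{[l]}\qquad(\tau\downarrow0),
\]
again uniformly. Hence $\widetilde P=\sum_{l<2^i}P^{[l]}$ has rank at most $i+1$. By \eqref{series}, $\|\widetilde P-P^1\|\le\kappa\gamma^{-1}e^{-\gamma2^i}$. This is at most $\Lambda^{-a}/2$ for some $i=O(\log\Lambda)$. Combine it with \eqref{penalty}.
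\end{proof}

A \emph{$(j,\delta)$-estimator} is a $j$-round algorithm that, for every problem of size $\Lambda$ and every prescribed $k$, returns $\widehat K$ with $\|\widehat K\|\le\Lambda^5$ and $\E\|\widehat K-K_k\|^2\le\delta^2$. Its \emph{effort} is one plus a deterministic bound on the sum of the number of runs and their total duration. The following algorithm squares the error with one extra round.

\begin{algorithm}[H]
\caption{One sampled Lyapunov iteration at regime $k$}\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialization:} Take a $(j,\delta)$-estimator with $j\ge1$. Put $h=\delta^2$ and $T=\lceil4\Lambda^2h^{-1}\ln(1/\delta)\rceil$.
\State {\bf Round 1:} Sample $\lceil\delta^{-\Lambda^c}\rceil$ regime paths of duration $Th$ from $k$.
\State {\bf Rounds $2$ to $j+1$:} For each path and each $i<T$, independently run the estimator and Lemma \ref{local}, with $\eta=\delta^2$, at the regime $\alpha_{ih}$. Substitute the results into the formulas for $\cA^L$ and $H^L$ to get $\widehat\cA_i$ and $\widehat H_i$. Also estimate $\theta_k$ with $\eta=\delta^2$.
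\State {\bf Policy Evaluation:} Average $h\sum_{i<T}(I+h\widehat\cA_0)\cdots(I+h\widehat\cA_{i-1})\widehat H_i$ over the paths. Let $\widehat P$ be a nearest point to the average in $\{0\le Y\le\Lambda I\}$.
\State {\bf Policy Improvement:} Return $\Gamma(\widehat P)$, computed with the estimate of $\theta_k$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{step}
There is $\beta=\Lambda^c\ge2$ such that, for $\delta\le1/\beta$, Algorithm \ref{alg} is a $(j+1,\beta\delta^2)$-estimator. It multiplies the effort by at most $\delta^{-\Lambda^c}$.
\end{lemma}
\begin{proof}
Let $\bar\cA_l$ and $\bar H_l$ be the means of the estimates made at regime $l$. By the Lipschitz bounds and \eqref{square},
\[
\|\bar\cA-\cA^K\|\lesssim\delta,\qquad\|(\bar\cA+\Pi)P+\bar H\|\lesssim\delta^2 .
\]
Put $\mathcal S=(I+h\bar\cA)e^{h\Pi}$ and $Z=\mathcal SP+h\bar H-P$. Expanding to first order in $h=\delta^2$ gives
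\[
\|\mathcal S-e^{h(\cA^K+\Pi)}\|\lesssim h\delta,\qquad\|Z\|\lesssim h\delta^2 .
\]
Testing \eqref{care} on an eigenvector of $P_k$ shows that its eigenvalue $p$ satisfies $p\,(2\|A+BK\|+\Lambda)\ge1/\Lambda$. So the norm $\|Y\|_P=\min\{t\ge0:-tP\le Y\le tP\}$ is equivalent to $\|Y\|$ within a factor $\Lambda^c$.

Since $H^K\ge P/\Lambda^2$, order preservation and \eqref{tail} give $\|e^{h(\cA^K+\Pi)}\|_P\le e^{-h/\Lambda^2}$. For $\delta\le\Lambda^{-c}$ we deduce that $\|\mathcal S\|_P\le1-h/(2\Lambda^2)$. Consequently
\[
h\sum_{i<T}\mathcal S^i\bar H=P-\mathcal S^TP+\sum_{i<T}\mathcal S^iZ
\]
is within $\Lambda^c\delta^2$ of $P$.

Given a regime path, the estimates at different grid times are independent. The $k$th component of the left side is therefore the mean of the quantity averaged in Step 4. That quantity is bounded by $hT\Lambda^c\exp(\Lambda^chT)\le\delta^{-\Lambda^c}$. A sufficiently large constant in Step 2 makes the root mean square sampling error at most $\delta^2$. The Lipschitz bound for $\Gamma$ now gives the error bound. The output has norm at most $\Lambda^5$ because $\widehat\theta\in\Theta$ and $0\le\widehat P\le\Lambda I$. Counting the calls gives the bound on the effort.
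\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Take $a$ in Lemma \ref{start} to be a large absolute constant. Estimate $\widetilde P_k$ and $\theta_k$ accurately, project the former onto $\{0\le Y\le\Lambda I\}$, and apply $\Gamma$. This is an $(O(\log\Lambda),1/(e\beta))$-estimator whose effort is bounded in terms of $\Lambda$.

After $i$ applications of Lemma \ref{step} the error is $\delta_i=\beta^{-1}e^{-2^i}$. For $i=\lceil\log_2\ln(1/\varepsilon)\rceil$ it is at most $\varepsilon/2$, so Problem (L) is solved by Chebyshev's inequality. The effort has been multiplied by
\[
\prod_{l<i}\delta_l^{-\Lambda^c}\le\big(\beta^ie^{2^i}\big)^{\Lambda^c}\le\varepsilon^{-\Lambda^{c_0}} .\qedhere
\]
\end{proof}

\subsection{Riccati Equations That Multiply Signs}
We turn to the lower bounds. It suffices to treat $n=2$ and $r=1$, since one can add decoupled stable states and unused inputs with unit weights. Take $C=D=0$, $S=0$ and $R=1$. There are two absorbing regimes, called $+$ and $-$. Every other regime has total jump rate one.

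We recursively define \emph{signals}. A signal is a probability distribution on regimes, together with a layer and a sign. The signals of layer $0$ are the point masses at $+$ and $-$, with those signs. A mixture of signals of the same layer and sign is again such a signal. A \emph{pair} $(\xi,\bar\xi)$ consists of two signals of the same layer and opposite signs.

A \emph{gate} of layer $i$ takes pairs $(\xi,\bar\xi)$ and $(\zeta,\bar\zeta)$ of layer $i-1$ and uses six new regimes. There are two \emph{decision regimes}. Each jumps with equal probabilities to its own left or right \emph{exit regime}. The exits of the first decision regime jump according to $\xi$ and $\zeta$. Those of the second jump according to $\bar\xi$ and $\bar\zeta$. The output signal is the uniform distribution on the two decision regimes, and its sign is the product of the signs of $\xi$ and $\zeta$. Finally, a \emph{root regime} jumps according to a signal of layer $\Delta\ge1$.

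Fix an integer $1\le b\le\Delta$ and put $\lambda=c_124^b$, where $c_1$ is a large absolute constant. Let
\[
E=e_1e_1^\top,\qquad J_\pm=\begin{bmatrix}1&\pm1\\0&0\end{bmatrix}.
\]
The coefficients are as follows.
\[
\begin{array}{l|ccc}
\text{regime}&A&B&N\\\hline
\text{absorbing }\pm&-I/2&0&2^{\pm b}E+I/\lambda\\
\text{left or right exit, layer}\le b&\lambda(J_+-I)\text{ or }\lambda(J_--I)&0&I/\lambda\\
\text{decision, layer}\le b&0&\lambda e_2&I/\lambda\\
\text{exit, layer}>b&-e_2e_2^\top&0&I\\
\text{decision, layer}>b,\text{ and root}&-e_2e_2^\top&e_1&I
\end{array}
\]
Outside the two absorbing regimes, no coefficient depends on a sign.

\begin{lemma}\label{gap}
Every finite system built in this way has size $2\lambda$, and the zero gain is a stabilizer. The first entry of the optimal gain at the root depends only on $b$, $\Delta$ and the sign of the signal that the root jumps to. Its two values differ by at least $72\cdot720^{-2^{\Delta-b}}$.
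\end{lemma}
\begin{proof}
At an absorbing regime $P=N$. At any other regime, \eqref{care} reads
\begin{equation}\label{one}
(A-I/2)^\top P+P(A-I/2)-PBB^\top P+N+Y=0,
\end{equation}
where $Y$ is the mean of $P$ after the next jump. The matrix $A-I/2$ is Hurwitz. So these equations have unique positive definite solutions, found successively from layer $0$ upwards. The same holds without the quadratic term, so zero is a stabilizer by Lemma \ref{known}.

In a gate of sign $+$, the two decision regimes lead to the signs $(+,+)$ and $(-,-)$, in some order. In a gate of sign $-$ they lead to $(+,-)$ and $(-,+)$. By induction, the mean of $P$ under a signal depends only on its layer $i$ and its sign. Call this mean $Y_i^\pm$.

\emph{Layers $i\le b$.} Put $p_0^\pm=2^{\pm b}$. Let $p_i^+$ be the arithmetic mean and $p^-_i$ the harmonic mean of $p_{i-1}^+$ and $p^-_{i-1}$. Let $\epsilon_i=\max_\pm\|Y_i^\pm-p_i^\pm E\|$, so that $\epsilon_0=1/\lambda$. We claim that
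\begin{equation}\label{rec}
\epsilon_i\le6\epsilon_{i-1}+c2^b/\lambda\qquad\text{whenever}\quad\epsilon_{i-1}\le2^{-b}/100 .
\end{equation}
At an exit, $e^{tA}=J+e^{-\lambda t}(I-J)$, where $J=J_\pm$ and $\|J\|=\|I-J\|=\sqrt2$. Hence
\[
P=\int_0^\infty e^{-t}e^{tA^\top}(Y+N)e^{tA}\,dt
\]
is within $c2^b/\lambda$ of $J^\top YJ$.

At a decision regime, \eqref{one} says that $P+zz^\top=Y+N$ with $z=\lambda Pe_2$. Thus $|z|^2\le c2^b$, and so $\|P-P_{11}E\|\le2|z|/\lambda\le c2^b/\lambda$. Let $p,p'\in\{p^+_{i-1},p^-_{i-1}\}$ correspond to its left and right exits. The matrix $Z=P_{11}E+zz^\top$ is then within $\epsilon=2\epsilon_{i-1}+c2^b/\lambda\le2^{-b}/2$ of the matrix of the form
\[
\frac p2(x+y)^2+\frac{p'}2(x-y)^2=\frac{2pp'}{p+p'}\,x^2+\frac{p+p'}2(y-y_0x)^2,\qquad|y_0|\le1 .
\]
Since $(p+p')/2\ge2^{-b}$, we have $z_2^2=Z_{22}>0$. Therefore $P_{11}=\min_y(1,y)Z(1,y)^\top$. At $(1,y)$ the two forms differ by at most $\epsilon(1+y^2)\le3\epsilon+2\epsilon(y-y_0)^2$. It follows that $|P_{11}-2pp'/(p+p')|\le3\epsilon$. Averaging over the two decision regimes proves \eqref{rec}. By induction, $\epsilon_i\le c12^b/\lambda\le2^{-b}/100$ for all $i\le b$, provided $c_1$ is large.

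We have $p_i^+p_i^-=1$, and the ratio $(p_i^+-1)/(p_i^++1)$ is squared at each step. At $i=b$ this ratio equals
\[
\Big(\frac{2^b-1}{2^b+1}\Big)^{2^b}\in[1/9,e^{-2}] .
\]
So $1.25\le p_b^+\le1.32$. The $(1,1)$ entries of $Y_b^\pm$ thus lie in $[1/2,2]$ and differ by at least $0.4$.

\emph{Layers $i>b$.} The $(1,1)$ entry of \eqref{one} is $P_{11}=Y_{11}+1$ at an exit. It is $P_{11}^2+P_{11}=Y_{11}+1$ at a decision regime and at the root. Put $F(p)=(\sqrt{4p+9}-1)/2$. If $p,p'$ are the $(1,1)$ entries of $Y_{i-1}^\pm$, then those of $Y_i^+$ and $Y_i^-$ are
\[
\frac{F(p)+F(p')}2\qquad\text{and}\qquad F\Big(\frac{p+p'}2\Big).
\]
The function $F$ maps $[1/2,2]$ into itself, and $F''\le-1/36$ there. So the new difference is at least $(p-p')^2/288$. At layer $\Delta$ the difference is at least $288\cdot720^{-2^{\Delta-b}}$. At the root, the first entry of the gain is $-P_{11}$, and $dP_{11}/dY_{11}\ge1/\sqrt{13}>1/4$. This gives the stated gap.

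It remains to check the size. In the layers up to $b$ we have $\|P\|\le c2^b\le\lambda$. Above them $P_{11}\le3$ and $3P_{22}\le Y_{22}+1$, so $\|P\|\le4$. The other bounds are read from the table.
\end{proof}

\subsection{A Sign That Few Rounds Cannot Reveal}
Let $q\ge2$ be a power of two. Two gates, the second with $\zeta$ and $\bar\zeta$ interchanged, turn two pairs into one pair. A binary tree of such steps is a \emph{circuit}. It has $q$ input \emph{slots}, each receiving a pair. It occupies $\log_2q$ layers and $12(q-1)$ regimes. The first signal of its output pair has the product of the signs of the first signals of its input pairs.

Fix positive integers $d,m,w$. Take $m$ \emph{nodes} at each level $0,\dots,d$, and give the nodes independent uniform signs $\sigma_\nu$. We attach to each node $\nu$ a pair $(\nu^+,\nu^-)$ of signals with signs $(\sigma_\nu,-\sigma_\nu)$. At level $0$ these are the signals of layer $0$.

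A node $\nu$ of level $i\ge1$ owns $w$ circuits, wired independently as follows. Each slot $s$ gets an independent uniform \emph{child} $\nu_s$ of level $i-1$. The slots also get signs $\omega_s$, chosen uniformly subject to
\begin{equation}\label{parity}
\prod_{s=1}^q\omega_s\sigma_{\nu_s}=\sigma_\nu .
\end{equation}
Slot $s$ receives the pair $(\nu_s^{\omega_s},\nu_s^{-\omega_s})$. The signals $\nu^+$ and $\nu^-$ are the uniform mixtures of the first and second outputs of the $w$ circuits. By \eqref{parity} they have the required signs.

The root jumps according to $\nu_*^+$, for a fixed node $\nu_*$ of level $d$. Thus $\Delta=d\log_2q$, and there are at most $12qdmw$ regimes. The names and coefficients of all regimes are deterministic. Only the generator is random.

\begin{lemma}\label{hidden}
Let $\ell\ge1$ be an integer and $d=j\ell+1$. A $j$-round algorithm with budget $\bN$ guesses $\sigma_{\nu_*}$ correctly with probability at most $(1+\varpi)/2$, where
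\[
\varpi=d\,\bN^2w^{-\ell}+d\,\bN\,(2q\bN/m)^{q/2}.
\]
\end{lemma}
\begin{proof}
The state equation has known coefficients and no noise, and all holding times before absorption have the same law. So a run is informative only through its sequence of regimes. We let every run continue until absorption, and we process the runs of a round one after another.

A run passes through at most one circuit of each level and leaves it by one slot. When that happens we \emph{reveal} the child and the sign of the slot. We also reveal all the signs of level $0$ at the start. This only helps the algorithm. The \emph{record} consists of the revealed information, the runs and the private randomness. A circuit is \emph{complete} if all its slots have been revealed.

Any $q-1$ of the signs $\omega_s$ of a circuit are uniform and independent of the children and the node signs. This has two consequences. First, the child of a newly revealed slot is uniform given the past. Second, given the final record, the node signs are uniform among the assignments that agree with level $0$ and satisfy \eqref{parity} for every complete circuit.

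A node becomes \emph{touched} when it is the child of a revealed slot, or at the beginning of a round in which a run starts in one of its circuits. At most $\bN$ nodes of each level are ever touched. A revealed slot is \emph{private} if its child was untouched just before the slot was revealed, and no other slot in the final record has the same child.

\emph{Step 1: two likely events.} Let $\mathcal E_1$ be the event that every complete circuit has at least two private slots. Fix a level and $l\le\bN$, and consider the $l$th circuit of that level in which a slot is revealed. Call a revelation an \emph{incident} in either of two cases:
\begin{itemize}
\item the slot belongs to this circuit, and its child is already touched;
\item the slot belongs to another circuit, and its child is the child of an already revealed slot of this circuit.
\end{itemize}
Along every history the conditional probabilities of incidents sum to at most $q\cdot\bN/m+\bN\cdot q/m$. Conditioning successively at the times of the incidents, we see that $q/2$ of them occur with probability at most $(2q\bN/m)^{q/2}$. Each incident spoils the privacy of at most two slots of the circuit, namely the slot being revealed and the first slot with that child. Fewer than $q/2$ incidents therefore spoil at most $q-2$ slots. Hence $\mathbb P(\mathcal E_1^c)\le d\bN(2q\bN/m)^{q/2}$.

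Whenever a run enters a node from the level above, it picks one of the $w$ circuits uniformly. These indices can be drawn in advance, independently for all runs and levels. Let $\mathcal E_2$ be the event that no two runs enter the same circuits from above at $\ell$ consecutive levels. Then $\mathbb P(\mathcal E_2^c)\le d\bN^2w^{-\ell}$.

Both events are determined by the record. It suffices to show that $\sigma_{\nu_*}$ is conditionally uniform for every record in $\mathcal E_1\cap\mathcal E_2$.

\emph{Step 2: a set of signs that can be reversed.} In each complete circuit, \emph{mark} the private slot that was revealed last. Let $\mathcal U$ be the smallest set of nodes that contains $\nu_*$ and, with each node, contains the children of the marked slots of its complete circuits.

Every node of $\mathcal U\setminus\{\nu_*\}$ is the child of exactly one revealed slot. That slot is marked, and its circuit is owned by a node of $\mathcal U$. So a complete circuit has exactly one slot with child in $\mathcal U$ if its owner is in $\mathcal U$, and none otherwise. Reversing all the signs in $\mathcal U$ thus preserves \eqref{parity} for every complete circuit, and it reverses $\sigma_{\nu_*}$. We are done if $\mathcal U$ contains no node of level $0$.

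\emph{Step 3: counting rounds.} Suppose that it contains one. Then there is a chain $\nu_d=\nu_*,\nu_{d-1},\dots,\nu_0$, where $\nu_{i-1}$ is the child of the marked slot of a complete circuit $\mathcal C_i$ owned by $\nu_i$. Let $t_i$ be the round in which this slot was revealed. The node $\nu_{i-1}$ was untouched until that moment, so all the slots of $\mathcal C_{i-1}$ were revealed afterwards. In particular $t_{i-1}\ge t_i$.

Assume that $t_{i-\ell}=t_i=t$ for some $i>\ell$. Then the intermediate rounds also equal $t$. No slot of $\mathcal C_{i-\ell}$ was revealed before round $t$, and its last private slot was revealed in round $t$. So two of its private slots were revealed in round $t$, necessarily by two different runs.

By privacy, no run of round $t$ starts in a circuit of $\nu_{i-1},\dots,\nu_{i-\ell}$, and each of these nodes is entered only through the marked slot of the circuit preceding it in the chain. Both runs therefore entered $\mathcal C_{i-1},\dots,\mathcal C_{i-\ell}$ from above. This contradicts $\mathcal E_2$.

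Hence $t_{i-\ell}\ge t_i+1$ for all $i>\ell$. Since $d=j\ell+1$, we get $t_1\ge t_d+j>j$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(3) and (4)]
Suppose that $\Delta\le j_-+1$, and put $b=\min\{\Delta,\lfloor\frac15\log_2\Lambda\rfloor\}$. For large $\Lambda_0$ we have $b\ge1$ and $2c_124^b\le\Lambda$, so the instances have size $\Lambda$.

If $b=\Delta$, the gap in Lemma \ref{gap} is at least $1/10>2\varepsilon$. Otherwise $2^{\Delta-b}\le\frac18\ln(1/\varepsilon)$, and the gap is at least $72\varepsilon$ because $720<e^8$. In both cases a solution of Problem (L) at the root identifies $\sigma_{\nu_*}$ with probability at least $2/3$. Lemma \ref{hidden} then forces $\varpi\ge1/3$.

Put $\bK'=\bK/(12qd)$. We choose $mw\le\bK'$ and add isolated stable regimes to reach exactly $\bK$ regimes.

For (3), take $q=2$, $\ell=1$ and $m=w=\lfloor\sqrt{\bK'}\rfloor$. Then $\Delta=j+1\le j_-+1$ and $\varpi=5d\bN^2/m$. Hence $\bN\ge\sqrt{m/(15d)}=\Omega(\bK^{1/4})$.

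For (4), take $\ell=q$, $m=\lfloor\bK'^{\,q/(q+2)}\rfloor$ and $w=\lfloor\bK'^{\,2/(q+2)}\rfloor$. Then $\Delta=(jq+1)\log_2q\le j_-$, and $w^q$ is of order $m^2$. One of the two terms of $\varpi$ is at least $1/6$. The first alternative gives $\bN=\Omega(m)$, and the second gives $\bN=\Omega(m^{q/(q+2)})$. The claim follows from $(q/(q+2))^2\ge1-4/q$.

In both constructions $A,B,C,D$ and the zero stabilizer are independent of the hidden data. Giving them to the algorithm changes nothing.
\end{proof}

\begin{remark}
For $n=1$, the proofs of (1) and (2) are unchanged. Parts (3) and (4) hold with $j_-=\log_2\ln(1/\varepsilon)-4$. To see this, delete the second coordinate, use only gates of the upper kind, and give the absorbing regimes the values $2$ and $1/2$. So the coefficient of $\log_2\ln(1/\varepsilon)$ is one for scalar systems as well. Our proof of the term $\frac15\log_2\Lambda$ needs two states.
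\end{remark}

\begin{remark}
The hard chains have absorbing regimes, which is why even runs of infinite duration do not help. Theorem \ref{main} does not conflict with the equivalence in \cite{ZLLX}, where data are collected from all $\bK$ regimes. Parts (1) and (4) show that, in the worst case and for large $j_-$, a method that collects data only once cannot do much better than that.
\end{remark}

\section{Numerical Example}\label{s4}
We evaluate the recursions in the proof of Lemma \ref{gap} for $b=4$, in the limit $\lambda\to\infty$. No simulation is involved. The table lists the absolute difference between the $(1,1)$ entries of $Y_i^+$ and $Y_i^-$.
\[
\begin{array}{c|cccccccc}
\text{layer }i&0&1&2&3&4&5&6&7\\\hline
\text{difference}&15.9&7.91&3.83&1.70&0.550&1.6\times10^{-3}&1.2\times10^{-8}&6.2\times10^{-19}
\end{array}
\]
In the first four layers the difference is only about halved. Such layers produce the term $\log\Lambda$ in Theorem \ref{main}. In the later layers it is squared up to a constant factor, which produces the term $\log_2\ln(1/\varepsilon)$. By Lemma \ref{hidden} with $q=2$ and $\ell=1$, an algorithm with $i-1$ rounds and a budget independent of $\bK$ cannot tell the two values of layer $i$ apart when $\bK$ is large.

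\section{Conclusion}\label{s5}
For problems of large known size $\Lambda$ and state dimension at least two, the gain of one regime can be learned from an amount of data independent of the number of regimes. In the worst case this takes $\log_2\ln(1/\varepsilon)+\Theta(\log\Lambda)$ rounds, and the Lyapunov iteration attains the optimal dependence on $\varepsilon$. We have not determined the constant in front of $\log\Lambda$, the dependence on $\Lambda$ for scalar systems, or the exact exponent of $\bK$ just below the threshold.

\end{document}
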